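# Frozen hyperparameters in cross-validation for Bayesian hierarchical regression models with arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast cross-validation (CV) methods for Bayesian hierarchical regression models often learn the hyperparameters once, from all the data, and reuse them in every fold. The held-out data then leak into their own predictions. We prove that the leakage, summed over all folds, is at most a slowly growing factor times one plus the mutual information between the hyperparameters and the data. The result covers Gaussian, logistic and Poisson mixed models with bounded marginal means and variances. The design, the correlation structure and the hyperprior are otherwise arbitrary, and no mixing or identifiability is required. With $q$ hyperparameters, $N$ observations and clusters of size $N^{o(1)}$, the total error of the cross-validated log score is at most $qN^{o(1)}$. This is optimal up to the factor $N^{o(1)}$. We also show that a plug-in point estimate is valid when its marginal likelihood is nearly maximal, and that the posterior mean can otherwise fail in every fold. The proofs rest on a new comparison between the joint and the leave-out distributions of two models with log-concave random effects.

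## 1 Introduction

Manual cross-validation (MCV) refits a Bayesian hierarchical regression model once per fold. Zhang, Daniels, Li and Bao (2020) proposed a shortcut, AXE, which fixes the variance-covariance parameters at their full-data posterior means and updates only the regression coefficients. Ghosting, integrated importance sampling and the CV routines of INLA rest on a similar premise: deleting a fold barely changes the posterior of the hyperparameters.

The premise is easy to justify when the folds are independent given the hyperparameters. The shortcuts are needed most for Gaussian processes, Markov random fields and crossed effects, where this independence fails. There, a small amount of information about a hyperparameter can depend on every fold at once, as the parity of a binary string depends on every digit. Moreover, for binary and count responses the marginal likelihood is an intractable $N$-dimensional integral, and the hyperparameters need not be consistently estimable. The theory of Zhang et al. treats Gaussian responses with covariates that are constant within clusters. Their results for generalized linear mixed models (GLMMs), including disease mapping, are empirical.

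We prove the premise for arbitrary dependence. Write $\eta$ for the hyperparameters and $s_1,\dots,s_J$ for the folds. Our main inequality is

$$
\sum_{j=1}^J E\,\mathrm{KL}\big(\pi(\cdot\mid Y)\,\|\,\pi(\cdot\mid Y_{-s_j})\big)\ \le\ N^{o(1)}\,\Big\{1+E\,\mathrm{KL}\big(\pi(\cdot\mid Y)\,\|\,\pi\big)\Big\}.
$$

All the deletions together move the posterior of $\eta$ little more than the whole data set moved it from the prior. The only structural property of the random effects that we use is log-concavity, and without it the inequality is false.

Section 2 gives the setting and the theorems, and Section 3 compares them with earlier work. Section 4 shows by examples that the rate and the main conditions are needed. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Cross-validation with frozen hyperparameters

Let $Y=(Y_1,\dots,Y_N)$, $N\ge3$, be the response and $f=X\beta\in\mathbb R^N$ the linear predictor. The model is

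$$
\eta\sim\pi,\qquad f\mid\eta\sim\mu_\eta,\qquad Y_i\mid f,\eta\sim p_i(\cdot\mid f_i)\ \text{ independently}. \tag{1}
$$

We write $p_\eta$, $P_\eta$ and $E_\eta$ for the density, law and expectation given $\eta$. Unless stated otherwise, probabilities refer to the joint law (1), as in Zhang et al.

The folds $s_j$ are nonempty subsets of $\{1,\dots,N\}$. Each has at most $n$ elements, and each observation belongs to at most $n$ folds. This includes leave-one-out CV, leave-one-cluster-out CV (LCO-CV) and overlapping spatial buffers.

### 2.1 Leakage

The cross-validated mean at a fixed hyperparameter and the MCV mean are

$$
m_j(\eta)=E_\eta(Y_{s_j}\mid Y_{-s_j}),\qquad \hat Y^{\rm MCV}_{s_j}=E(Y_{s_j}\mid Y_{-s_j}).
$$

AXE targets $m_j(\hat\eta)$ for a full-data estimate $\hat\eta$. We also consider $m_j(\eta^*)$, where $\eta^*$ is one draw from $\pi(\cdot\mid Y)$.

For the log score, Bayes' rule gives

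$$
\sum_j\Big(E\big[\log p_\eta(Y_{s_j}\mid Y_{-s_j})\,\big|\,Y\big]-\log p(Y_{s_j}\mid Y_{-s_j})\Big)=\sum_j\mathrm{KL}\big(\pi(\cdot\mid Y)\,\|\,\pi(\cdot\mid Y_{-s_j})\big). \tag{2}
$$

The left side is the frozen CV log score, averaged over full-data draws, minus the MCV log score. It is nonnegative, so its mean is the mean absolute error caused by freezing. We call this mean the *leakage* $\mathcal L$ and compare it with the mutual information $\mathcal I$:

$$
\mathcal L=\sum_j I(\eta;Y_{s_j}\mid Y_{-s_j}),\qquad \mathcal I=I(\eta;Y).
$$

### 2.2 Finite-sample bounds under LCO-CV

We begin with bounded responses and predictors. Section 2.3 removes both restrictions. For $K\ge2$, call model (1) *$K$-regular* if $n\le K$ and the following hold for some $B\le K$.

- **(R1)** Every $\mu_\eta$ is a log-concave probability measure on $[-B,B]^N$, possibly degenerate.
- **(R2)** $Y_i$ takes values in $\{0,\dots,T_i\}$ with $2\le T_i+1\le K$. For $|t|\le B$, the sequence $a\mapsto p_i(a\mid t)$ is positive and unimodal, and the ratios of consecutive terms lie in $[1/K,K]$.
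- **(R3)** For $|t|\le B$, $\ |\partial_t\log p_i(a\mid t)|\le K$ and $\partial_t^2\log p_i(a\mid t)\le-1/K$.

For example, logistic and probit models with bounded folds and Gaussian predictors truncated to a fixed range are regular with constant $K$.

**Theorem 2.1.** *There is an absolute constant $C$ such that every $K$-regular model satisfies*

$$
\mathcal L\le K^C(\log N)^4\,(1+\mathcal I).
$$

The proof is in Appendix B.

*Remark 1.* Nothing restricts the strength or range of the correlations under $\mu_\eta$, the number of coefficients, or the way $\mu_\eta$ depends on $\eta$. The posterior of $\eta$ may be multimodal, may lie on a boundary, and need not concentrate.

*Remark 2.* By Pinsker's inequality, the expected number of folds whose deletion moves the posterior of $\eta$ by more than $\epsilon$ in total variation is at most $\mathcal L/(2\epsilon^2)$.

The second theorem is the tool for point estimates. It holds for each fixed true value of $\eta$. Let

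$$
D(\eta,\eta')=\sum_j\|m_j(\eta)-m_j(\eta')\|^2 .
$$

**Theorem 2.2.** *There is an absolute constant $C$ such that in every $K$-regular model, for all $\eta,\eta'$ and all $x\ge1$,*

$$
P_\eta\Big\{D(\eta,\eta')>K^C(\log N)^4x^2\ \text{ and }\ \log p_\eta(Y)-\log p_{\eta'}(Y)\le x\Big\}\le4e^{-x}.
$$

The proof is in Appendix B. In words, a hyperparameter that fits the full data nearly as well as the true one gives nearly the same cross-validated means. The exponential tail allows a union bound over the possible values of an estimator.

### 2.3 Linear and generalized linear mixed models

Now suppose that

$$
f\mid\eta\sim N(\bar f_\eta,\Omega_\eta),\qquad |\bar f_{\eta,i}|\le v,\quad \Omega_{\eta,ii}\le v\quad\text{for all }\eta,i, \tag{3}
$$

and that the responses are $N(f_i,1)$, Bernoulli with logit link, or Poisson with log link. An unknown residual variance $\phi^2$, bounded above and bounded below by $\phi_0^2>0$, is included: divide $Y$ by $\phi_0$ and move the excess noise into $f$.

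**Corollary 2.3.** *Fix $v,b\ge1$ and assume (3). There is $C=C(v,b)$ such that the following hold with $\Lambda=n^C\exp(C\sqrt{\log N})$.*

*(a) For every hyperprior,*

$$
\mathcal L+E\sum_j\|m_j(\eta^*)-\hat Y_{s_j}^{\rm MCV}\|^2\le\Lambda(1+\mathcal I).
$$

*(b) Let $\hat\eta$ be any estimator with at most $N^b$ possible values, each satisfying (3). For $t\ge1$,*

$$
P\Big\{\sum_j\|m_j(\hat\eta)-\hat Y_{s_j}^{\rm MCV}\|^2>t\Lambda(1+\mathcal I)\Big\}\le\frac1t+\frac CN+P\Big\{\log\frac{p_\eta(Y)}{p_{\hat\eta}(Y)}>b\log N\Big\}.
$$

*(c) If $\eta\in[0,1]^q$ and the entries of $\bar f_\eta$ and $\Omega_\eta$ are $N^b$-Lipschitz in $\eta$, then $\mathcal I\le Cq\log N$.*

The proof is in Appendix C.

*Remark 3.* If $n=N^{o(1)}$, parts (a) and (c) bound the average error per fold by $N^{o(1)}q/J$. This vanishes even with $q=N^{1-\epsilon}$ hyperparameters. Only the diagonal of $\Omega_\eta$ is constrained, so infill sampling, increasing domains, long memory and crossed designs are all covered. By Jensen's inequality, (a) also holds when $m_j(\eta^*)$ is averaged over several draws.

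*Remark 4.* Part (b) applies to any estimate of fixed dimension stored to $O(\log N)$ digits. Its last term is zero when $\hat\eta$ comes within $b\log N$ of the maximum log marginal likelihood. For the posterior mean used by AXE, that term is the expectation of a full-data posterior probability, which can be assessed without any CV refit. The posterior mean of $\log\{p_\eta(Y)/p_{\hat\eta}(Y)\}$ is $-p_D/2$, where $p_D$ is the effective number of parameters of Spiegelhalter et al. (2002) for the marginal likelihood. A very negative $p_D$ is therefore a warning sign for AXE.

## 3 Existing guarantees for CV approximation

Table 1 lists the closest work.

**Table 1.** Support for reusing the full-data fit in cross-validation.

| Source | Setting | Type of support |
|---|---|---|
| Kass and Steffey (1989) | Conditionally independent clusters | Asymptotic expansions of plug-in estimates |
| Zhang et al. (2020) | Gaussian response, identical design rows within clusters | Stated per-fold rate $O_P(n_j/N)$ for a cluster of size $n_j$ |
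| Marshall and Spiegelhalter (2003); Vehtari et al. (2016); Liu and Rue (2022) | Latent Gaussian models | Stability of the posterior of $\eta$ is assumed and checked numerically |
| Ghosh et al. (2020) | Dependent folds, optimization | Error bound in terms of the error of the exact infinitesimal jackknife |
| Bindoff (2026) | Random-intercept GLMMs | First-order influence formula and diagnostics |
| This paper | Arbitrary log-concave dependence | Finite-sample bound on the total leakage |

The per-fold rate stated by Zhang et al. for their Gaussian setting is faster than what Corollary 2.3(b) gives there, and we do not recover it. We know of no earlier bound on the leakage for GLMMs with unrestricted dependence.

For disjoint folds that are independent given $\eta$, the chain rule gives $\mathcal L\le\mathcal I$. This is an inequality of Han's type; see Madiman and Tetali (2010). Theorem 2.1 replaces independence by a log-concave latent layer. Approximate tensorization of entropy (Caputo, Menz and Tetali, 2015) runs in the opposite direction: it bounds a joint divergence by leave-one-out divergences, under weak dependence.

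The nearest analytic relatives are the regret–Hellinger inequalities of empirical Bayes (Jiang and Zhang, 2009), which Chen and Wu (2026) sharpened by polynomial approximation. Those concern the marginal law of one observation. Proposition A.6 below compares two dependent laws of $N$ observations and loses only a power of $\log N$.

Several tools in the proofs are borrowed.

- Lemma A.1 is a finite-difference version of the iterated Poincaré argument for cumulant and Appell tensors. See Chen, Chewi, Lu and Zhang (2026, Appendix C), Balasubramanian and Kasiviswanathan (2026), and Li and Zadik (2026).
- Random restrictions come from the analysis of Boolean functions (O'Donnell, 2014).
- Lemma A.5 uses the entropy method of Bobkov and Götze (1999) and Boucheron, Lugosi and Massart (2013).
- The variational use of a tempered posterior follows T. Zhang (2006), and its stability is that of the exponential mechanism (McSherry and Talwar, 2007).
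- Corollary 2.3(c) is the covering argument of Yang and Barron (1999).

## 4 Sharpness of the results

### 4.1 The dependence on the mutual information

Take leave-one-out CV with independent Bernoulli responses. Let $f_i=\eta_i$ for $i\le q$ and $f_i=0$ otherwise, where the $\eta_i$ are independent and uniform on $[0,1]$. Then $\mathcal L=\mathcal I=cq$ for a constant $c>0$. Theorem 2.1 is thus optimal up to its logarithmic factor for every $1\le q\le N$.

### 4.2 Log-concavity

Without log-concavity, $\mathcal L$ can be of order $N$ while $\mathcal I=O(\sqrt N\log N)$. Take leave-one-out CV with logistic responses and $f\in\{-1,1\}^N$. This is a binary symmetric channel with crossover probability $\varpi=1/(1+e)$ and capacity $c=\log2-H(\varpi)$.

Put $\omega=\sqrt N\log N$. Draw $M_1=\lceil e^{2\omega}\rceil$ lists, each of $M_0=\lfloor e^{Nc-\omega}\rfloor$ independent uniform sign vectors. Let $\eta$ be a uniform list and $f$ a uniform member of it. Then $\mathcal I\le2\omega+1$.

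The information density $\imath_k$ of $k$ channel uses has mean $kc$ and variance $O(k)$. Averaged over the lists, two classical bounds hold for every $t>0$.

- The probability of decoding $f$ wrongly from $(\eta,Y_{-i})$ is at most $P(\imath_{N-1}\le\log M_0+t)+e^{-t}$ (Shannon, 1957).
- The total variation distance between the law of $Y$ and the uniform law is at most $P(\imath_N>\log(M_0M_1)-t)+e^{-t/2}$ (Cuff, 2013).

With $t=\omega/2$, both tend to zero by Chebyshev's inequality. So, on average, $H(Y_i\mid Y_{-i},\eta)\le H(\varpi)+o(1)$ and $H(Y_i\mid Y_{-i})\ge\log2-o(1)$. Some choice of lists therefore has $\mathcal L\ge(c-o(1))N$.

### 4.3 The cluster size

With large clusters, a single bit can leak into every fold. Let $\eta$ be uniform on $\{0,1\}$, let $g_0,\dots,g_J$ be independent standard normal variables, and set

$$
\theta_j=g_j-J^{-1}\textstyle\sum_{k=1}^Jg_k+\eta g_0/J .
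$$

Cluster $j$ has $n=J^2$ observations from $N(\theta_j,1)$. The cluster means sum to $\eta g_0+N(0,1/J)$, so $H(\eta\mid Y)\to0$. The two covariance matrices of $\theta_{-j}$ share their eigenvectors and differ in one eigenvalue, by a factor below 2. Hence $H(\eta\mid Y_{-s_j})\ge H(\eta\mid\theta_{-j})\ge c>0$. It follows that $\mathcal L\ge(c-o(1))\sqrt n$ while $\mathcal I\le\log2$. Some power of $n$ in $\Lambda$ is unavoidable.

### 4.4 The posterior mean

The likelihood term in Corollary 2.3(b) cannot be dropped. Take leave-one-out CV with logistic responses in $N/2$ pairs, independent given $\eta$. Each pair of predictors is centered Gaussian with covariance $(1-\eta)\Sigma_0+\eta\Sigma_1$, where

$$
\Sigma_0=\begin{pmatrix}a^2+1&a\\a&2\end{pmatrix},\qquad\Sigma_1=\begin{pmatrix}2&a\\a&a^2+1\end{pmatrix}.
$$

The law of a pair of responses is determined by $\tau=E_\eta\{\tanh(f_1/2)\tanh(f_2/2)\}$, through $E_\eta(2Y_1-1\mid Y_2)=\tau(2Y_2-1)$. The value of $\tau$ is the same at $\eta=0$ and $\eta=1$. If $\pi$ is uniform on $\{0,1\}$, then $\mathcal I=0$ and the posterior mean is $1/2$.

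As $a\to\infty$, the latent correlation tends to $1/\sqrt2$ at $\eta=0$ and to zero at $\eta=1/2$. So $\tau$ has a positive limit in the first case and limit zero in the second. For a large fixed $a$, plugging in the posterior mean of the covariance matrix gives the same nonzero absolute error in every fold, for every $N$. Plugging in a posterior draw is exact.

## 5 Discussion

For models with log-concave random effects, the cost of freezing the hyperparameters is controlled by how much is learned about them, whatever the dependence between folds. Posterior draws enjoy this guarantee automatically. A point estimate enjoys it once its marginal likelihood has been checked.

The results have three limits. First, they concern the freezing step. In a GLMM, AXE also approximates $m_j(\hat\eta)$ by iteratively weighted least squares, and we do not bound that separate error. The exact $m_j(\hat\eta)$ is an expectation under a log-concave distribution. Second, the data are assumed to follow the model, and (3) requires bounded marginal variances. Third, we have not optimized the factors $(\log N)^4$ and $\Lambda$, and we do not know whether $x^2$ can be replaced by $x$ in Theorem 2.2.

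## Appendix A. A comparison inequality for two log-concave priors

In Appendices A and B the model is $K$-regular, $C$ denotes absolute constants, and $a\lesssim b$ means $a\le K^Cb$.

The argument has three steps. The log marginal likelihood is nearly a polynomial of degree $\lesssim\log^2N$ in the data (Lemmas A.1–A.3). A log likelihood ratio $h$ of such low degree must fluctuate if it is sensitive to single observations (Lemma A.4). The identity $Ee^{-h}=1$ then forces $h$ to be large whenever it is sensitive (Proposition A.6).

We use the following standard facts; see Bakry, Gentil and Ledoux (2014) and Boucheron et al. (2013).

- **(F1)** A probability measure proportional to $e^{-|f|^2/(2c)}$ times a log-concave measure satisfies $\operatorname{Var}G\le cE|\nabla G|^2$. Reweighting by a function with values in $[1,\lambda]$ multiplies the constant by at most $\lambda$.
- **(F2)** If all atoms of a finite probability space have mass at least $\epsilon$, then $\operatorname{Ent}(G^2)\le\{2+\log(1/\epsilon)\}\operatorname{Var}G$. This follows from Rothaus' inequality $\operatorname{Ent}(G^2)\le\operatorname{Ent}((G-EG)^2)+2\operatorname{Var}G$.
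- **(F3)** $E_RF\le\mathrm{KL}(R\|P)+\log E_Pe^F$ for probability measures $R,P$.
- **(F4)** Variance and entropy are subadditive over independent coordinates.

### A.1 Finite differences

Let $\mathcal Y=\prod_i\{0,\dots,T_i\}$. A *move* at site $i$ is plus or minus the $i$th unit vector. A move $e$ is admissible at $y$ if $y+e\in\mathcal Y$, and all sums run over admissible moves. Put

$$
\Delta_eF(y)=F(y+e)-F(y),\qquad\Gamma_s(F)=\sum_{e\text{ at sites in }s}(\Delta_eF)^2 ,
$$

and write $\Gamma$ when $s$ contains all sites. For a set $A$ of moves at distinct sites, $\Delta_A$ is the iterated difference. Define $\|F\|_0=\max|F|$ and

$$
\|F\|_k^2=\max_y\sum_{(e_1,\dots,e_k)}\big(\Delta_{e_1}\cdots\Delta_{e_k}F(y)\big)^2,
$$

where the sum is over ordered tuples at distinct sites.

The product rule reads $\Delta_A(FG)(y)=\sum_{A'\subset A}\Delta_{A'}F(y)\,\Delta_{A\setminus A'}G(y+\sum_{e\in A'}e)$. With Minkowski's inequality it gives $\|FG\|_k\le\sum_l\binom kl\|F\|_l\|G\|_{k-l}$. Hence, for any $r>0$, the norm

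$$
\|F\|_*=\sum_{k\ge0}r^k\|F\|_k/k!
$$

satisfies $\|FG\|_*\le\|F\|_*\|G\|_*$.

Let $\mu$ be log-concave on $[-B,B]^N$, with marginal likelihood $p(y)$. For $|s|\le K$, let $Q_y^s$ be the posterior of $f$ given $y_{-s}$, and put $Q_y=Q_y^\emptyset$.

**Lemma A.1.** *$Q_y^s$ has Poincaré constant at most $2K^3$. For bounded measurable $\varphi$, the function $y\mapsto Q_y^s(\varphi)$ satisfies $\|Q^s(\varphi)\|_k\le(4K^4)^kk!\,\|\varphi\|_\infty$.*

*Proof.* Multiply $Q_y^s$ by $\exp\{-\sum_{i\in s}f_i^2/(2K^3)\}\in[e^{-1/2},1]$. By (R1) and (R3) the result has the form in (F1) with $c=K^3$. This proves the first claim.

Moves at sites in $s$ have no effect, so we omit them. Let $q_y=dQ_y^s/d\mu=\prod_{i\notin s}p_i(y_i\mid f_i)/p(y_{-s})$. For a move $e$ at site $i$, the ratio $\rho_e=q_{y+e}/q_y$ is a function of $f_i$ alone, and

$$
K^{-2}\le\rho_e\le K^2,\qquad|\partial_i\log\rho_e|\le2K. \tag{4}
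$$

Given numbers $t_A$ indexed by sets of $k$ moves at distinct sites, put $G=\sum_At_A\Delta_Aq_y/q_y$. We claim that for every $y$,

$$
Q_y^s(G^2)\le c_k\sum_At_A^2,\qquad c_k=(16K^7)^kk!. \tag{5}
$$

This is clear for $k=0$. For $k\ge1$ we have $Q_y^s(G)=0$. A ratio $q_z/q_y$ does not depend on $f_i$ when $z_i=y_i$. Therefore

$$
\partial_iG=\sum_{e\text{ at }i}(\partial_i\rho_e)\,G_e,\qquad G_e=\sum_{A\ni e}t_A\frac{\Delta_{A\setminus\{e\}}q_{y+e}}{q_{y+e}} .
$$

There are at most two moves at $i$. By (4) and the induction hypothesis at $y+e$,

$$
Q_y^s\big((\partial_iG)^2\big)\le8K^4\sum_{e\text{ at }i}Q^s_{y+e}(G_e^2)\le8K^4c_{k-1}\sum_{e\text{ at }i}\sum_{A\ni e}t_A^2 .
$$

Summing over $i$ counts each $A$ exactly $k$ times, and the Poincaré inequality gives (5).

Finally, $\sum_At_A\Delta_AQ_y^s(\varphi)=Q_y^s(\varphi G)$. By Cauchy–Schwarz and duality, $\sum_A(\Delta_AQ_y^s(\varphi))^2\le c_k\|\varphi\|_\infty^2$. Ordering the moves multiplies this sum by $k!$. ∎

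From now on $r=1/(8K^4)$, so that

$$
\|Q^s(\varphi)\|_*\le2\|\varphi\|_\infty. \tag{6}
$$

Let $\mathsf H_F(y)$ be the matrix with entries $\Delta_e\Delta_{e'}F(y)$ for moves at distinct sites, and zero for moves at the same site.

**Lemma A.2.** *We have $|\Delta_e\log p|\le\log K$, $\ \|\mathsf H_{\log p}(y)\|_{\rm op}\lesssim1$ and $\|\log p\|_*\lesssim N$.*

*Proof.* Let $e$ change $y_i$ from $a$ to $b$, and put $w=p_i(b\mid f_i)/p_i(a\mid f_i)\in[1/K,K]$. Then $\Delta_e\log p=\log Q_y(w)$, which gives the first bound.

For moves at distinct sites, $\Delta_e\Delta_{e'}\log p=\log(1+V_{ee'})$, where $V$ is the covariance matrix of the $\rho_e$ under $Q_y$. The Poincaré inequality and (4) give $\|V\|_{\rm op}\lesssim1$. Deleting the same-site blocks at most doubles this norm. Since $1+V_{ee'}\ge K^{-4}$, we have $|\log(1+V_{ee'})-V_{ee'}|\lesssim V_{ee'}^2$. The remainder is thus a symmetric matrix with absolute row sums $\lesssim\|V\|_{\rm op}^2$. This proves the second bound.

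For all $z$ with $z_i=a$,

$$
\Delta_e\log p(z)=\int_0^1Q_z^{(t)}(\log w)\,dt,
$$

where $Q_z^{(t)}$ is the posterior given $z_{-i}$ under the log-concave prior proportional to $p_i(a\mid f_i)^{1-t}p_i(b\mid f_i)^t\mu(df)$. Apply Lemma A.1 to the other $k-1$ differences and sum over the first move. This gives $\|\log p\|_k\le\sqrt{2N}(4K^4)^{k-1}(k-1)!\log K$ for $k\ge1$. By (R2), $p_i\ge K^{-K}$, so $\|\log p\|_0\le NK\log K$. The third bound follows. ∎

### A.2 Conditioning on the linear predictor

Fix $f$ and let $\nu=\bigotimes_i\nu_i$ with $\nu_i=p_i(\cdot\mid f_i)$. Write $E_i$ and $\operatorname{Var}_i$ for mean and variance over coordinate $i$. Then

$$
\operatorname{Var}_iF\le K^2E_i\Gamma_i(F),\qquad E_i\Gamma_i(F)\le8K\operatorname{Var}_iF. \tag{7}
$$

For the first inequality, join each value to a mode by a path along which $\nu_i$ does not decrease, and apply Cauchy–Schwarz. There are at most $K$ values, and each path has at most $K$ steps. For the second, center $F$ and use $(u-u')^2\le2u^2+2u'^2$ and (R2).

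Let $F=\sum_AF_A$ be the orthogonal Hoeffding decomposition under $\nu$, indexed by sets of sites. Put $W_m(F)=\sum_{|A|=m}E_\nu F_A^2$.

**Lemma A.3.** *Let $M\ge N$. There is an integer $2\le d\lesssim\log^2M$ such that $\|F\|_*\le M$ implies*

$$
E_\nu\Gamma(F)\le8K\Big\{1+\sum_{m\le d}mW_m(F)\Big\}.
$$

*Proof.* The first inequality in (7) compares two positive semidefinite quadratic forms, so it passes to tensor products. Thus

$$
\sum_m\binom mkW_m=\sum_{|A|=k}E_\nu\Big(\prod_{i\in A}(1-E_i)F\Big)^2\le\frac{K^{2k}\|F\|_k^2}{k!}\le M^2(K/r)^{2k}k! .
$$

Take $k=\lceil3\log M\rceil$ and $d=\lceil e(K/r)^2k^2\rceil$. For $m>d$ we have $\binom mk\ge(d/k)^k$, so $\sum_{m>d}mW_m\le NM^2e^{-k}\le1$. By (7), $E_\nu\Gamma(F)\le8K\sum_mmW_m$. ∎

Now let $\mu,\mu'$ be two log-concave priors on $[-B,B]^N$, with marginal likelihoods $p,p'$. Define

$$
h=\log(p/p'),\qquad\Psi=\Gamma(h),\qquad S=S(f)=E_\nu\Psi .
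$$

By Lemma A.2, $|\Delta_eh|\le2\log K$, $\|\mathsf H_h\|_{\rm op}\lesssim1$ and $\|h\|_*\lesssim N$.

**Lemma A.4.** *With $\gamma=K^{-C}(\log N)^{-2}$, we have $\log E_\nu e^{-h}\ge-E_\nu h+\gamma S-1$.*

*Proof.* Let $F$ be obtained from $h$ by fixing some coordinates. We first show that

$$
\log E_\nu e^{-F}\ge-E_\nu F+K^{-C}W_1(F). \tag{8}
$$

The first-order components satisfy $|F_i|\le2K\log K$. For $0\le t\le1/(4K\log K)$, define the product probability measure $\nu^t=\bigotimes_i(1-tF_i)\nu_i$ and put $\zeta(t)=E_{\nu^t}F$. Then $\zeta'(0)=-W_1$. Bounding KL by $\chi^2$ in each coordinate gives $\mathrm{KL}(\nu^t\|\nu)\le t^2W_1$.

For a function $G$ of one coordinate, (7) and $\nu_i\le2\nu_i^t$ give

$$
\{E_i(F_iG)\}^2\le2K^2E_i(F_i^2)\,E_{\nu_i^t}\Gamma_i(G).
$$

By the Riesz representation theorem there are numbers $u_e(y_i)$ such that, for all $G$,

$$
E_i(F_iG)=E_{\nu_i^t}\sum_{e\text{ at }i}u_e\Delta_eG,\qquad E_{\nu_i^t}\sum_{e\text{ at }i}u_e^2\le2K^2E_i(F_i^2).
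$$

Differentiate the product measure twice and use this representation at both differentiated sites. This gives $\zeta''(t)=E_{\nu^t}(u^\top\mathsf H_Fu)$, so $|\zeta''(t)|\lesssim W_1$. By (F3), $\log E_\nu e^{-F}\ge-E_\nu F+tW_1-K^Ct^2W_1$. Taking $t$ to be a small negative power of $K$ proves (8).

Let $d\lesssim\log^2N$ be given by Lemma A.3 for $h$. Choose a random set $R$ containing each site independently with probability $1/d$, and fix the coordinates outside $R$ at values drawn from $\nu$. The restricted function $F$ has $F_i=\sum_{A:A\cap R=\{i\}}h_A$. By orthogonality, the mean of $W_1(F)$ is

$$
\sum_m\frac md\Big(1-\frac1d\Big)^{m-1}W_m(h)\ \ge\ \frac1{ed}\sum_{m\le d}mW_m(h)\ \ge\ \frac1{ed}\Big(\frac S{8K}-1\Big).
$$

Average (8) over the restriction and apply Jensen's inequality. ∎

**Lemma A.5.** *There is $\kappa=K^C$ such that for $0<\alpha\le1/(4\kappa^2)$,*

$$
\log E_\nu e^{\alpha\Psi}\le2\alpha S,\qquad\log E_\nu e^{-\alpha h+\alpha^2\Psi}\le-\alpha E_\nu h+17\kappa\alpha^2S .
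$$

*Proof.* Let $\Gamma^+(F)=\sum_e(-\Delta_eF)_+^2$. We first check that for a suitable $\kappa=K^C\ge2$,

$$
\operatorname{Ent}_\nu(e^F)\le\kappa E_\nu\{e^F\Gamma^+(F)\}\ \text{ for all }F,\qquad\Gamma^+(\Psi)\le\kappa\Psi. \tag{9}
$$

By (F4), (F2) and (7), $\operatorname{Ent}_\nu(e^F)\lesssim E_\nu\Gamma(e^{F/2})$. For neighbors $y,z$ with $F(y)\ge F(z)$, we have $(e^{F(y)/2}-e^{F(z)/2})^2\le e^{F(y)}(F(y)-F(z))^2$ and $\nu(z)\le K\nu(y)$. This gives the first part.

For the second, let $g=(\Delta_eh(y))_e$ and let $e'$ be a move at site $k$. Then

$$
\Psi(y+e')\ge\sum_{e\text{ not at }k}\{g_e+(\mathsf H_h)_{ee'}\}^2\ge\Psi(y)-\Gamma_k(h)+2(\mathsf H_hg)_{e'} .
$$

Hence $(-\Delta_{e'}\Psi)_+\le\Gamma_k(h)+2|(\mathsf H_hg)_{e'}|$. Square and sum, using $\Gamma_k(h)\lesssim1$ and $\|\mathsf H_h\|_{\rm op}\lesssim1$.

Next, for any $F$, put $L=\log E_\nu e^{2\kappa\Gamma^+(F)}$. Let $k_\lambda$ be the relative entropy, with respect to $\nu$, of the law proportional to $e^{\lambda F}\nu$. By (9) and (F3), $k_\lambda\le\lambda^2(k_\lambda+L)/2$, so $k_\lambda\le\lambda^2L$ for $0<\lambda\le1$. The derivative of $\lambda^{-1}\log E_\nu e^{\lambda F}$ is $k_\lambda/\lambda^2$. Integrating,

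$$
\log E_\nu e^F\le E_\nu F+\log E_\nu e^{2\kappa\Gamma^+(F)}. \tag{10}
$$

For $F=\alpha\Psi$ we have $2\kappa\Gamma^+(F)\le\alpha\Psi/2$. By Jensen's inequality the last term of (10) is at most $\frac12\log E_\nu e^{\alpha\Psi}$, which proves the first claim. For $F=-\alpha h+\alpha^2\Psi$ we have $\Gamma^+(F)\le4\alpha^2\Psi$. Apply (10), and then the first claim with $8\kappa\alpha^2\le1/(4\kappa^2)$ in place of $\alpha$. ∎

**Proposition A.6.** *There is $\alpha=K^{-C}(\log N)^{-2}\le K^{-3}$ such that, for any two log-concave priors $\mu,\mu'$ on $[-B,B]^N$ and $(f,Y)$ drawn from the model with prior $\mu$,*

$$
E\exp\{-\alpha h(Y)+\alpha^2\Psi(Y)+\alpha^2S(f)\}\le e .
$$

*Proof.* Choose $\alpha\le\min\{K^{-3},1/(4\kappa^2),\gamma/(18\kappa)\}$. By Lemmas A.4 and A.5, the conditional expectation given $f$ is at most $e^\alpha(E_\nu e^{-h})^\alpha$. Average over $f$, using Jensen's inequality and $Ee^{-h(Y)}=\sum_yp'(y)=1$. ∎

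### A.3 From single moves to whole folds

**Lemma A.7.** *For $|s|\le K$ and any $G$,*

$$
\operatorname{Var}_p(G\mid y_{-s})\lesssim E_p\{\Gamma_s(G)\mid y_{-s}\},\qquad\mathrm{KL}\big(p(\cdot\mid y_{-s})\,\|\,p'(\cdot\mid y_{-s})\big)\lesssim E_p\{\Gamma_s(h)\mid y_{-s}\}.
$$

*Proof.* Fix $y_{-s}$, draw $f\sim Q_y^s$, and then draw $Y_s$ given $f$. Put $\bar G(f)=E(G\mid f)$. By (F4), $\operatorname{Var}(G\mid f)\le\sum_{i\in s}E(\operatorname{Var}_iG\mid f)$. Also $\partial_i\bar G=E\{\operatorname{Cov}_i(G,\partial_t\log p_i)\mid f\}$, so $(\partial_i\bar G)^2\le K^2E(\operatorname{Var}_iG\mid f)$. The law of total variance, the Poincaré inequality of Lemma A.1 and (7) give the first claim.

For the second, let $G=\{p(\cdot\mid y_{-s})/p'(\cdot\mid y_{-s})\}^{1/2}$. The divergence equals $\operatorname{Ent}(G^2)$ under $p'(\cdot\mid y_{-s})$, whose atoms have mass at least $K^{-K^2}$. Apply (F2) and the first claim for $p'$. Finally, $\Gamma_s(G)=G^2\sum_e(e^{\Delta_eh/2}-1)^2\lesssim G^2\Gamma_s(h)$, where the sum is over moves in $s$. ∎

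## Appendix B. Proofs of the theorems

### Proof of Theorem 2.1

Write $h_{\eta\eta'}$ and $\Psi_{\eta\eta'}$ for the functions attached to $\mu_\eta,\mu_{\eta'}$, and take $\alpha$ from Proposition A.6. Given $(\eta,Y)$, draw $\eta'$ from the tempered posterior $\pi_\alpha(d\eta'\mid Y)\propto p_{\eta'}(Y)^\alpha\pi(d\eta')$.

Apply (F3) with the reference law under which $\eta'\sim\pi$ is independent of $(\eta,Y)$. Proposition A.6 gives

$$
\alpha^2E\Psi_{\eta\eta'}(Y)\le1+E\,\mathrm{KL}(\pi_\alpha(\cdot\mid Y)\|\pi)+\alpha Eh_{\eta\eta'}(Y).
$$

The tempered posterior minimizes $\mathrm{KL}(R\|\pi)-\alpha\int\log p_{\eta'}(Y)R(d\eta')$ over $R$. So the right side can only increase if we replace it by the ordinary posterior. The KL term then equals $\mathcal I$, and the last term vanishes because $\eta$ and $\eta'$ are exchangeable given $Y$. Therefore

$$
E\Psi_{\eta\eta'}(Y)\le\alpha^{-2}(1+\mathcal I). \tag{11}
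$$

For fold $j$, draw $\eta_j$ from the law proportional to $p_{\eta'}(Y_{-s_j})^\alpha\pi(d\eta')$, using only the training data. We have $1\ge p_{\eta'}(Y_{s_j}\mid Y_{-s_j})^\alpha\ge K^{-\alpha K^2}\ge1/e$. So this law is at most $e$ times $\pi_\alpha(\cdot\mid Y)$.

The MCV predictive distribution minimizes expected log loss among all rules based on $Y_{-s_j}$, including randomized ones. Together with Lemma A.7, this gives

$$
I(\eta;Y_{s_j}\mid Y_{-s_j})\le E\,\mathrm{KL}\big(p_\eta(\cdot\mid Y_{-s_j})\,\|\,p_{\eta_j}(\cdot\mid Y_{-s_j})\big)\lesssim E\Gamma_{s_j}(h_{\eta\eta_j})(Y)\le e\,E\Gamma_{s_j}(h_{\eta\eta'})(Y).
$$

The last expression involves the same $\eta'$ for all folds. Sum over $j$, and use $\sum_j\Gamma_{s_j}\le K\Gamma$ and (11). ∎

### Proof of Theorem 2.2

Take $\mu=\mu_\eta$ and $\mu'=\mu_{\eta'}$, work under $P_\eta$, and regard $D$ as a function of $y$. Let $\mathcal F=\{f:\alpha^2S(f)\le2x\}$. By Proposition A.6,

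$$
P(h\le x,\ f\notin\mathcal F)\le e^{1+\alpha x-2x}\le e^{1-x}. \tag{12}
$$

Put $k=\lceil x\rceil$, $\chi(y)=Q_y(\mathcal F)$, $G=\chi D^k$ and $Z=EG^2$. Then

$$
P(D\ge u,\ f\in\mathcal F)\le u^{-k}EG\le u^{-k}Z^{1/2}.
$$

This is at most $e^{-x}$ when $u\ge eZ^{1/(2k)}$. In view of (12), it suffices to prove $Z^{1/(2k)}\lesssim x^2\log^4N$. We may assume $Z\ge1$.

Let $R$ be the law with density $G^2/Z$ relative to $p$. Since $E\chi^2\le1$, Hölder's inequality gives $Z^{1/(2k)}\le E_RD$.

Write $E^j$ and $\operatorname{Var}^j$ for mean and variance given $Y_{-s_j}$, and put $\Psi_j=\Gamma_{s_j}(h)\lesssim1$. Pinsker's inequality and Lemma A.7 give $D\lesssim\sum_jE^j\Psi_j$. Also

$$
E^j(G^2)\le2G^2+2(G-E^jG)^2+\operatorname{Var}^jG .
$$

Hence $E(G^2E^j\Psi_j)=E\{\Psi_jE^j(G^2)\}\lesssim E(G^2\Psi_j)+E\operatorname{Var}^jG$. Summing over $j$ and using the first part of Lemma A.7,

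$$
E_RD\lesssim E_R\Psi+Z^{-1}E\Gamma(G). \tag{13}
$$

*The second term.* Each coordinate of $m_j(\eta)$ and of $m_j(\eta')$ is a posterior mean of a function bounded by $K$. There are at most $KN$ coordinates in all. By (6) and submultiplicativity, $\|G\|_*\le2(16K^3N)^k$. Lemma A.3 gives $E_\nu\Gamma(G)\lesssim1+k^2(\log N)^2E_\nu G^2$ for every $f$. Averaging over $f$ shows that $Z^{-1}E\Gamma(G)\lesssim x^2\log^2N$.

*The first term.* Let $c=1/(4\kappa^2)$. Since $D\le K^3N$ and $Z\ge1$, Lemma A.5 gives

$$
e^{cE_R\Psi}\le E_Re^{c\Psi}\le(K^3N)^{2k}E\{1_{\mathcal F}(f)e^{c\Psi}\}\le(K^3N)^{2k}e^{4cx/\alpha^2}.
$$

So $E_R\Psi\lesssim x\log^4N$. Substituting both bounds into (13) completes the proof. ∎

## Appendix C. Proof of Corollary 2.3

Constants may now depend on $v$ and $b$. Let $\xi_i=E(Y_i\mid f)$.

### C.1 Reduction to a regular model

Let $\delta=N^{-(4b+6)}$, $B=C\sqrt{\log N}$ and $K=ne^{CB}$, with the constants large enough. We construct an event $\mathcal G$, possibly using extra randomness, and variables $U_i=U_i(Y_i)$ with three properties.

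1. $P_\eta(\mathcal G^c)\le\delta$ for all $\eta$, and $|Y_i|,|\xi_i|\le K$ on $\mathcal G$.
2. Given $\mathcal G$, the $Y_i$ remain independent given $f$, and $U$ is independent of $(\eta,f)$. Given $\mathcal G$ and $U$, the model is $K$-regular after an affine relabeling of each $Y_i$ with slope at least one.
3. $|E(Y_i\mid f,U,\mathcal G)-\xi_i|\le1/N$.

In all cases $\mathcal G$ requires $\max_i|f_i|\le B$. By (3) this fails with probability at most $\delta/2$, and restriction to a cube preserves log-concavity.

*Bernoulli responses.* Nothing else is required, and $U=0$.

*Poisson responses.* Take $U=0$ and require also $\max_iY_i\le T=\lceil e^{2B}\rceil$. On the cube, the Chernoff bound gives $P(Y_i\ge T\mid f)\le e^{-T}\le e^{-B^2}$, which yields properties 1 and 3. Conditioning truncates the likelihood and multiplies the prior by $\prod_iP(Y_i\le T\mid f_i)$. Each factor is the survival function of the logarithm of a Gamma$(T+1)$ variable, so it is log-concave in $f_i$.

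*Gaussian responses.* Let $\tau=1/B$ and write $Y_i=U_i+\tau A_i$, with $U_i\in[0,\tau)$ and $A_i\in\mathbb Z$. With $\varphi$ the standard normal density, put

$$
Z(t,u)=\tau\sum_{|a|\le3B^2}\varphi(u+\tau a-t).
$$

Poisson summation and Gaussian tail bounds give $|Z-1|+|\partial_tZ|\le\epsilon$ for $|t|\le B$, where $\epsilon$ is an absolute constant times $e^{-B^2/4}$. Require, for each $i$, that $|A_i|\le3B^2$ and that a separate coin with success probability $(1-\epsilon)/Z(f_i,U_i)$ succeeds.

Given $f$, this happens at site $i$ with probability exactly $1-\epsilon$. Conditionally on it, $U_i$ is uniform, and $A_i$ given $U_i$ has probabilities $\tau\varphi(U_i+\tau a-f_i)/Z(f_i,U_i)$. The conditional mean of $Y_i$ is $f_i+\partial_tZ/Z$. This yields properties 1 and 3 and the independence in property 2.

*Regularity.* In each case the conditional likelihood is proportional to $c(a)e^{\tau at}$ with $c$ log-concave, where $\tau=1$ in the first two cases. It has at most $e^{3B}$ values, and consecutive ratios lie in $[e^{-4B},e^{4B}]$. Its variance is therefore at least $1/\{2(1+e^{4B})\}$, and $-\partial_t^2\log p_i$ is $\tau^2$ times this variance. Thus (R1)–(R3) hold. Conditioning on $\mathcal G$ changes the hyperprior, which is harmless because Theorem 2.1 holds for every hyperprior.

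### C.2 Part (a)

Let $H_0\le C\delta^{1/2}$ be the entropy of $1_{\mathcal G}$. For a fold $s$,

$$
I(\eta;Y_s\mid Y_{-s})\le H_0+P(\mathcal G)I(\eta;Y_s\mid Y_{-s},\mathcal G)+P(\mathcal G^c)I(W;Y_s\mid\mathcal G^c),
$$

where $W=(\eta,f,Y_{-s})$. The density of $Y_s$ given $W$ and $\mathcal G^c$ is at most $p(Y_s\mid f)/P(\mathcal G^c\mid W)$. Using $p(Y_s\mid f=0)$ as a reference density, the last term is at most

$$
H_0+E\Big\{1_{\mathcal G^c}\log\frac{p(Y_s\mid f)}{p(Y_s\mid f=0)}\Big\}\le C|s|\delta^{1/2},
$$

by Cauchy–Schwarz and (3).

Given $\mathcal G$, the vector $U_s$ is independent of $(\eta,Y_{-s})$, so we may also condition on $U$ in the middle term. Moreover,

$$
P(\mathcal G)I(\eta;Y\mid U,\mathcal G)=P(\mathcal G)I(\eta;Y\mid\mathcal G)\le\mathcal I+\log2 .
$$

Apply Theorem 2.1 for each value of $U$ and sum over the folds. This gives $\mathcal L\le\Lambda(1+\mathcal I)$.

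For the means, $(\eta^*,Y)$ has the same law as $(\eta,Y)$. Split each $Y_i$ according to whether $|Y_i|\le K$. Use Pinsker's inequality for the bounded part, and $E(Y_i^21\{|Y_i|>K\})\le C\delta^{1/2}$ for the rest. Then

$$
E\sum_j\|m_j(\eta)-\hat Y_{s_j}^{\rm MCV}\|^2\le6nK^2\mathcal L+CnN\delta^{1/2}. \tag{14}
$$

Enlarging the constant in $\Lambda$ proves (a).

### C.3 Part (b)

Fix $\eta$ and a possible value $\eta'$ of $\hat\eta$. Put $x=(b+1)\log N$ and $h=\log(p_\eta/p_{\eta'})$. For any event $\mathcal E$ determined by $Y$,

$$
P_\eta(\mathcal E,\ h\le x)\le e^xP_{\eta'}(\mathcal E). \tag{15}
$$

Let $\tilde p_\eta$ be the density of $Y$ given $\eta$ and $\mathcal G$. Property 1 gives $\tilde p_\eta\le2p_\eta$ and $P_{\eta'}(\tilde p_{\eta'}<p_{\eta'}/2)\le2\delta$. By (15), outside an event of $P_\eta$-probability at most $2\delta e^x$, the inequality $h\le x$ implies $\log(\tilde p_\eta/\tilde p_{\eta'})\le x+\log4$. This ratio is unchanged by conditioning on $U$.

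Let $\tilde m_j(\eta)=E_\eta(\xi_{s_j}\mid Y_{-s_j},\mathcal G)$, set to zero where it is undefined. By properties 2 and 3, its coordinates are within $1/N$ of the cross-validated means given $\mathcal G$ and $U$. Coordinate $i$ of $m_j(\eta)-\tilde m_j(\eta)$ is bounded in absolute value by $E_\eta\{(K+|\xi_i|)1_{\mathcal G^c}\mid Y_{-s_j}\}$. The Jensen, Cauchy–Schwarz and Markov inequalities then give

$$
P_\eta\Big\{\sum_j\|m_j(\eta)-\tilde m_j(\eta)\|^2>K^3\Big\}\le CN\delta^{1/2}=Ce^{-2x}.
$$

The same bound holds with $\eta'$ in place of $\eta$, and (15) transfers it to $P_\eta$ on $\{h\le x\}$.

Now apply Theorem 2.2 given $\mathcal G$ and $U$, with $x+\log4$ in place of $x$. Combining these bounds,

$$
P_\eta\{D(\eta,\eta')>\Lambda,\ h\le x\}\le Ce^{-x}.
$$

Take a union bound over the values of $\hat\eta$ and integrate over $\eta$. Except with probability $C/N$, either $D(\eta,\hat\eta)\le\Lambda$ or $\log\{p_\eta(Y)/p_{\hat\eta}(Y)\}>b\log N$. The triangle inequality and Markov's inequality applied to (14) prove (b), after enlarging $\Lambda$.

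### C.4 Part (c)

Couple $f=\bar f_\eta+\Omega_\eta^{1/2}g$ and $f'=\bar f_{\eta'}+\Omega_{\eta'}^{1/2}g$, with $g$ standard normal. In all three families, the divergence between the laws of $Y_i$ is at most $(f_i-f_i')^2(1+e^{f_i}+e^{f_i'})$. Convexity of KL, Cauchy–Schwarz and (3) give

$$
\mathrm{KL}(p_\eta\|p_{\eta'})\le CE\|f-f'\|^2\le C\big(\|\bar f_\eta-\bar f_{\eta'}\|^2+\operatorname{tr}|\Omega_\eta-\Omega_{\eta'}|\big).
$$

The last step is the Powers–Størmer inequality $\|\Omega^{1/2}-\Omega'^{1/2}\|_F^2\le\operatorname{tr}|\Omega-\Omega'|$.

Hence there is a grid of at most $N^{Cq}$ points such that every $p_\eta$ is within divergence $C$ of $p_{\eta'}$ for some grid point $\eta'$. Let $\bar p$ be the uniform mixture over the grid. Then $\mathcal I\le E\,\mathrm{KL}(p_\eta\|\bar p)\le Cq\log N+C$. ∎
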